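\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=.9in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cC}{\mathcal C}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\title{\textbf{Convex splitting against efficient observers:\\ what tests on one channel use can certify}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Suppose that no efficient test learns much from one output of a classical--quantum channel. How much randomness then hides a codeword from an efficient measurement on many outputs? We consider random affine codebooks over $d$ letters, with $d$ a power of two, and observers given by polynomial-size circuits with quantum advice. The hypothesis is a concave Lipschitz curve $g$ bounding the signal acceptance probability of an efficient test on one output in terms of its type~II error probability. For classical outputs, any randomization rate above $\log_2 g'(0)$ suffices, however large $d$ is. For quantum outputs we prove that any rate above $(1-F)\log_2 d+1$ suffices, where $F=(\int_0^1\sqrt{g'})^2$. Our main result is that, relative to a unitary oracle, this is optimal to within seven bits for every curve. We construct a channel on which even exponentially large single-use tests obey the curve up to exponentially small error, while one oracle call decodes long codewords at rate $(1-F)\log_2 d-6$. For this channel and large $d$, the random affine wiretap code is computationally secure at short blocklengths and, at the same rates, discloses the whole message at long blocklengths.
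\end{abstract}

\tableofcontents

\section{Introduction}
\subsection{Background and motivation}
Can the secrecy of a long code be certified by examining one use of the channel? Against an eavesdropper with unlimited computing power, it can. Suppose that input $x$ gives Eve the state $\rho^x$, and that no test accepts $\rho^x$ more than $\Lambda$ times as often as it accepts a fixed state $\sigma$. Then $\rho^x\le\Lambda\sigma$, and this inequality passes to tensor products. Alice can hide her codeword by choosing it from a random table of a little more than $\Lambda^n$ words of length $n$. This is an instance of the convex-split lemma of Anshu, Devabathini, and Jain~\cite{ADJ}, refined by Cheng and Gao~\cite{CG}. Randomization of this kind is the basis of private communication and one-way key distillation~\cite{DW}.

Wilde~\cite{Wilde} recently proved the convex-split lemma by converting a measurement on the whole table into binary tests on one entry and the reference. That proof is a reduction: it builds the tests from the observer's own measurement. It also works for pairwise-independent tables, which have short descriptions. These two features make it possible to ask about an observer who is limited in computation. Such an observer may hold states that determine the input almost completely, yet be unable to extract this information.

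One step is missing. A table entry is a word of length $n$, so the reduction ends with an efficient test on $n$ outputs. A coding theorem needs a hypothesis about one output. When the outputs are classical, the dense model theorem~\cite{RTTV} supplies this step at a cost polynomial in $n$, and computational secrecy then needs no more than $\log_2\Lambda$ random bits per use. Passing in this way from one copy to many is also central to the construction of pseudorandom generators~\cite{VZ}.

For quantum outputs, Chen, Chung, Lai, Vadhan, and Wu showed that one form of the dense model theorem is false~\cite[Theorem~1.3]{CCLVW}. Their reference state $\sigma$ is a pseudorandom pure state. Replacing it by the maximally mixed state restores the operator inequality, so their example does not obstruct a coding theorem. Meyer et al.\ found strict superadditivity and catalysis for a computational relative entropy~\cite{Meyer}. Our tests have arbitrary quantum advice and so already possess any catalyst of polynomial size. Avidan and Arnon developed leakage and extraction bounds for an entropy defined by efficient guessing~\cite{AA}. Classically, hardness need not amplify beyond negligible success probabilities~\cite{DJMW}, but this does not affect the coding statement above.

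We show that for quantum outputs the coding statement itself fails relative to an oracle, by an attack that succeeds with probability close to one. We also determine, up to an additive constant, the rate that replaces $\log_2\Lambda$.

\subsection{Summary of results}
Let $\kappa$ be a security parameter and let the alphabet size $d$ be a fixed power of two. Efficient tests are circuits of size polynomial in $\kappa$ with quantum advice. We assume that every efficient test $Q$ on one output satisfies
\begin{equation}\label{eq:intro-curve}
 \Tr[Q\rho^x]\le g(\Tr[Q\sigma])+\operatorname{negl}(\kappa)\qquad\text{for all }x,
\end{equation}
where $g$ is concave, nondecreasing, and Lipschitz, with $g(0)=0$ and $g(1)=1$. Two numbers describe the curve:
\begin{equation}\label{eq:LF}
 \Lambda\coloneqq g'(0),\qquad F\coloneqq\left(\int_0^1\sqrt{g'(\eta)}\,d\eta\right)^{2}.
\end{equation}
They are the largest likelihood ratio and the fidelity of a pair of classical distributions with testing curve $g$.

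Alice sends a uniformly chosen entry of a public random affine table of $K$ words. Theorem~\ref{thm:direct} states that, for polynomially bounded blocklengths $n\gg\log\kappa$, the entry is hidden from efficient observers at any fixed rate
\begin{equation}\label{eq:intro-direct}
 \tfrac1n\log_2K>(1-F)\log_2d+1 .
\end{equation}
This holds without an oracle and relative to every oracle. It may look wasteful, since it grows with $d$. Theorem~\ref{thm:attack}, our main result, shows that the growth is necessary. For every curve and every $d$ with $(1-F)\log_2d>6$, there are a unitary oracle and a channel obeying \eqref{eq:intro-curve} such that an efficient observer \emph{finds} the chosen entry whenever $n\ge C\kappa$, for a constant $C$, and
\begin{equation}\label{eq:intro-attack}
 \tfrac1n\log_2K\le(1-F)\log_2d-6 .
\end{equation}
The single-use bound holds even for tests of size $2^{\kappa/3}$ that call the attack as a subroutine. Thus a black-box reduction from a collective attack to a violation of \eqref{eq:intro-curve} can require resources exponential in the blocklength.

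For example, $g(\eta)=\min\{1,2\eta\}$ says that one output appears to leak at most one bit. Just over one random bit per use then hides a classical output. A quantum output can require $\frac12\log_2d-6$ random bits per use.

Corollary~\ref{cor:private} applies these results to private messages and secret keys. For the oracle channel, $\log_2(2\Lambda)$ random bits per use give exponentially good computational secrecy when $n$ is a small multiple of $\kappa$. When $n$ is a large multiple of $\kappa$ and the total rate satisfies \eqref{eq:intro-attack}, Eve reads the message. Corollary~\ref{cor:hash} gives the corresponding statement for privacy amplification by random linear hashing.

The attack rests on the following observation. The output is a superposition of the vertices on one edge of a tree, and the color of the edge is the input letter. Someone who knows which way the root lies can usually read the color from a single vertex. A decoder for a long code can use this knowledge and still act in almost the same way for \emph{every} choice of root. It therefore decodes without disclosing the direction on which it relies.

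\subsection{Paper organization}
Section~\ref{sec:setup} defines the experiment and records the efficient form of Wilde's reduction. Section~\ref{sec:direct} proves \eqref{eq:intro-direct}. Section~\ref{sec:attack} constructs the channel and the decoder, and Section~\ref{sec:single} proves that single-use tests obey the curve. Section~\ref{sec:private} treats private communication and key distillation.

\section{The table, the observer, and the testing curve}\label{sec:setup}
Logarithms are to base two, $\norm{\cdot}$ is the operator or vector norm, and $\{A>t\}$ is the spectral projector of $A$ onto eigenvalues greater than $t$. The alphabet $\FF$ is the field with $d$ elements, where $d$ is a power of two. Implied constants may depend on $g$, $d$, and fixed rates, but not on $\kappa$ or $n$.

\subsection{Efficient tests on one output}
A \emph{test of size $s$} appends an auxiliary register in an arbitrary state, called its advice, applies a circuit of Hadamard, $T$, $T^\dag$, and CNOT gates, and measures one qubit. The number of qubits plus the number of gates is at most $s$. We identify the test with its acceptance effect on the input. Since the advice is arbitrary, fixing some input registers in any state gives a test of the same size on the others.

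A unitary oracle~\cite{AK} is a family of unitaries that may be used as gates, together with their inverses and controlled versions. Such a gate is charged the number of qubits on which it acts.

A \emph{channel} specifies, for each $\kappa$, states $\rho^x$ with $x\in\FF$ on a register $E$ of polynomially many qubits. A \emph{curve} is a concave, nondecreasing, Lipschitz function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. We write $g'$ for its right derivative and define $\Lambda$ and $F$ by \eqref{eq:LF}. Thus $\eta\le g(\eta)\le\Lambda\eta$.

The channel \emph{obeys} $g$ if there are states $\sigma$ such that, for every polynomial size bound, the supremum of $(\Tr[Q\rho^x]-g(\Tr[Q\sigma]))_+$ over $x$ and over tests $Q$ of that size is negligible. Here negligible means eventually smaller than every inverse polynomial in $\kappa$. By concavity, $g(\eta)$ then bounds the efficient version of the quantity $G^\eta$ in~\cite{Wilde}, up to negligible error.

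\subsection{Choosing an entry of the table}
For a word $c\in\FF^n$, put $\rho^c\coloneqq\rho^{c_1}\otimes\cdots\otimes\rho^{c_n}$. For $\ell\le n$, a \emph{table} is a uniformly random pair $t=(G,b)\in\FF^{n\times\ell}\times\FF^n$. It has $K=d^\ell$ positions $u\in\FF^\ell$, whose entries $t(u)\coloneqq Gu+b$ are uniform and pairwise independent. Such tables were used for convex splitting by Anshu, Jain, and Warsi~\cite{AJW}. The observer must distinguish
\begin{equation}\label{eq:states}
 \omega\coloneqq\E_{t,u}\bigl[\proj{t}\otimes\rho^{t(u)}\bigr]
 \qquad\text{from}\qquad
 \omega^0\coloneqq\E_{t,c}\bigl[\proj{t}\otimes\rho^{c}\bigr],
\end{equation}
where $t,u,c$ are uniform and independent. The table \emph{hides the signal} if the difference of the two acceptance probabilities is negligible for all tests of polynomial size.

The next lemma is the calculation of Wilde~\cite[Lemma~3.2 and proof of Corollary~5.2]{Wilde}, together with a circuit for the resulting test.

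\begin{lemma}[From the table to one word]\label{lem:wilde}
Suppose that a test of size $s$ distinguishes the states in \eqref{eq:states} with advantage $\varepsilon$. Then there is a test of size $O(s)+\operatorname{poly}(n)$, taking a classical word $c$ and the registers $E^n$ as input, whose effects $T_c$ satisfy
\begin{equation}\label{eq:word-test}
 \E_c\,T_c\le\frac{I}{4K},\qquad \E_c\Tr[T_c\rho^c]\ge\varepsilon^2 .
\end{equation}
\end{lemma}
\begin{proof}
Let the test work on a copy of $t$. Let $\alpha$ be the state of its auxiliary register, and let $W(t)$ be its acceptance projector on $E^n$ and that register. Define
\begin{equation}
 Y\coloneqq\E_tW(t),\qquad H_u(c)\coloneqq\E_t[W(t)\mid t(u)=c]-Y,\qquad H(c)\coloneqq\frac1K\sum_uH_u(c).
\end{equation}
By pairwise independence, products of terms at different positions have mean zero. Hence
\begin{equation}
 0\le\E_t\Bigl[\Bigl(W(t)-Y-\sum_uH_u(t(u))\Bigr)^2\Bigr]=Y-Y^2-\sum_u\E_cH_u(c)^2 .
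\end{equation}
Since $Y-Y^2\le I/4$ and $H(c)^2\le K^{-1}\sum_uH_u(c)^2$, we obtain $\E_cH(c)^2\le I/(4K)$. The advantage is $|\E_c\Tr[H(c)(\rho^c\otimes\alpha)]|$. Let $T_c$ be the partial expectation of $H(c)^2$ in the state $\alpha$. Then \eqref{eq:word-test} follows, the second part by Cauchy--Schwarz.

To implement $T_c$, prepare a control qubit and registers for $G,b,u$ in uniform superposition. Apply the reflection $I-2W(G,b)$ if the qubit is $0$, and $2W(G,c-Gu)-I$ if it is $1$. This uses the original circuit once in each direction. Accept if the control registers are still in uniform superposition. The average of the reflections is $H(c)$, so the effect is $T_c$.
\end{proof}

\section{A sufficient number of positions}\label{sec:direct}
How large can $\E_c\Tr[T_c\rho^c]$ be for a test as in \eqref{eq:word-test}? The direct approach replaces each $\rho^{c_i}$ by $\Lambda\sigma$. Suppose that $\Tr[Q\rho^x]\le\Lambda\Tr[Q\sigma]+\varepsilon_0$ for all tests of the size in Lemma~\ref{lem:wilde}. Applying this to one register at a time, with the others treated as advice, gives $\Tr[T_c\rho^c]\le\Lambda^n\Tr[T_c\sigma^{\otimes n}]+n\Lambda^n\varepsilon_0$. Therefore
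\begin{equation}\label{eq:short}
 \varepsilon^2\le\frac{\Lambda^n}{4K}+n\Lambda^n\varepsilon_0 .
\end{equation}
For $\Lambda>1$, this is useful only when $n=O(\log(1/\varepsilon_0))$. The next theorem allows any polynomial blocklength.

\begin{theorem}[Hiding from efficient observers]\label{thm:direct}
Suppose that a channel obeys the curve $g$, either without an oracle or relative to any fixed oracle. Fix $R>(1-F)\log d+1$. Let $n=n(\kappa)$ be polynomially bounded with $n/\log\kappa\to\infty$. Then a table with $\log K\ge nR$ hides the signal. If all the states $\rho^x$ are diagonal in the computational basis, the same holds for every $R>\log\Lambda$.
\end{theorem}

The last sentence is the known classical statement~\cite{RTTV}. We include it because the proof shows exactly where the two cases separate. We first need to measure the spectrum of an efficient effect.

\begin{lemma}[Efficient threshold tests]\label{lem:threshold}
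Let $A$ be the effect of a test of size $s$. For $t\in[0,1]$ and $\eta\in(0,1)$, there is a test $Q$ of size $s\operatorname{poly}(1/\eta)$ such that
\begin{equation}
 \{A>t\}-\eta I\le Q\le\{A>t-\eta\}+\eta I .
\end{equation}
\end{lemma}
\begin{proof}
We use the method of Lloyd, Mohseni, and Rebentrost~\cite{LMR}. The effect $A$ is the partial expectation of an acceptance projector $W$ in the advice state. Append a fresh copy of the advice, apply a controlled $e^{iW/N}$, and discard the copy. Expanding to first order shows that this channel is within $O(N^{-2})$ of a controlled $e^{iA/N}$ in diamond norm. Thus $N$ repetitions implement a controlled $e^{iA}$ with error $O(1/N)$.

With $\operatorname{poly}(1/\eta)$ exact calls to this unitary, phase estimation measures the eigenvalue of $A$ to within $\eta/3$, with failure probability at most $\eta/2$. Accept when the estimate exceeds $t-\eta/2$. For a sufficiently large $N=\operatorname{poly}(1/\eta)$ and sufficiently accurate rotations, the implemented effect is within $\eta/2$ of this ideal effect.
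\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:direct}]
Take a test of polynomial size with advantage $\varepsilon$, and let $T_c$ be as in Lemma~\ref{lem:wilde}. Let $\eta$ be an arbitrary inverse polynomial in $\kappa$. We replace the outputs one at a time by states close to $\sigma$ in fidelity. Each replacement may depend on the test, as for the metric entropy of Barak, Shaltiel, and Wigderson~\cite{BSW}.

\emph{Replacing one output.}
Let $A$ be the effect of a test on $E$ no larger than the test $T_c$. List its spectral projectors $P_1,P_2,\ldots$ in decreasing order of eigenvalue, and set
\begin{equation}
 s_j\coloneqq\Tr[P_j\sigma],\qquad
 p_j\coloneqq g\Bigl(\sum_{i\le j}s_i\Bigr)-g\Bigl(\sum_{i<j}s_i\Bigr),\qquad
 f\coloneqq\sum_{j:\,s_j>0}\sqrt{p_j/s_j}\,P_j .
\end{equation}
Then $\tau\coloneqq f\sigma f$ is a state, and $\Tr[\{A>t\}\tau]=g(\Tr[\{A>t\}\sigma])$ for all real $t$. Lemma~\ref{lem:threshold} and the hypothesis on the channel give, for large $\kappa$ and uniformly in $A$, $x$, and $t\in[0,1]$,
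\begin{equation}
 \Tr[\{A>t\}\rho^x]\le g\bigl(\Tr[\{A>t-\eta\}\sigma]\bigr)+(\Lambda+2)\eta .
\end{equation}
Integrating over $t$ yields
\begin{equation}\label{eq:replace}
 \Tr[A\rho^x]\le\Tr[A\tau]+(\Lambda+3)\eta .
\end{equation}
Fix a purification $\ket\sigma$ of $\sigma$. Then $f\ket\sigma$ purifies $\tau$, and
\begin{equation}\label{eq:overlap}
 \bra\sigma f\ket\sigma=\sum_j\sqrt{s_jp_j}\ge\int_0^1\sqrt{g'}=\sqrt F .
\end{equation}
The inequality is Cauchy--Schwarz on each of the consecutive intervals of lengths $s_j$.

\emph{Replacing all the outputs.}
Suppose that states $\tau_j^x$ have been chosen for $j<i$. For each $x$, let $A$ be the following test on $E_i$. Set $c_i=x$ and draw the other letters uniformly. Supply $\tau_j^{c_j}$ for $j<i$ and $\rho^{c_j}$ for $j>i$, and run $T_c$. All the supplied letters and states can be placed in the advice. Let $\tau_i^x$ be the state constructed above for this $A$. After $n$ steps, \eqref{eq:word-test} and \eqref{eq:replace} give
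\begin{equation}\label{eq:hybrid}
 \varepsilon^2\le\E_c\Tr[T_c\tau^c]+n(\Lambda+3)\eta,\qquad \tau^c\coloneqq\tau_1^{c_1}\otimes\cdots\otimes\tau_n^{c_n}.
\end{equation}
Since $\eta$ is arbitrary, it remains to show that the first term is $2^{-\Omega(n)}$.

\emph{Classical outputs.}
If the $\rho^x$ are diagonal, we may dephase $\sigma$ and the inputs of all tests. Then $f$ commutes with $\sigma$, so $\tau=f^2\sigma\le\Lambda\sigma$. The first term in \eqref{eq:hybrid} is at most $\Lambda^n/(4K)$.

\emph{Quantum outputs.}
Now $f\sigma f\le\Lambda\sigma$ can fail, and we use only \eqref{eq:overlap}. We bound a superposition by its terms, as in~\cite{BF}. Split the purification of each $\tau_i^{c_i}$ into its components parallel and orthogonal to $\ket\sigma$. This writes the purification of $\tau^c$ as $\sum_{S\subseteq\{1,\ldots,n\}}z_S(c)\ket{\phi_S(c_S)}$, where $S$ is the set of orthogonal factors. The vectors in this sum are orthonormal, and the one indexed by $S$ depends only on the letters in $S$.

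By \eqref{eq:overlap}, the numbers $|z_S(c)|^2$ are the probabilities of a random set that contains each site independently with probability at most $1-F$. For $\theta>0$, Hoeffding's inequality bounds the weight of the sets with $|S|>(1-F+\theta)n$ by $e^{-2\theta^2n}$. Applying Cauchy--Schwarz to the remaining sets gives
\begin{equation}
 \Tr[T_c\tau^c]\le2e^{-2\theta^2n}+2\sum_{|S|\le(1-F+\theta)n}\bra{\phi_S(c_S)}T_c\ket{\phi_S(c_S)} .
\end{equation}
With $c_S$ fixed, the average of $T_c$ over the other letters is at most $d^{|S|}\,\E_cT_c\le d^{|S|}I/(4K)$. Thus
\begin{equation}
 \E_c\Tr[T_c\tau^c]\le2e^{-2\theta^2n}+\frac{2^nd^{(1-F+\theta)n}}{2K}.
\end{equation}
This is $2^{-\Omega(n)}$ once $\theta$ is small enough that $(1-F+\theta)\log d+1<R$.
\end{proof}

\section{A collective measurement that finds the position}\label{sec:attack}
The last estimate treats a fraction $1-F$ of the letters as if Eve could read them. Can an efficient observer really do so, when no efficient test reads a letter from one output?

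\begin{theorem}[Decoding beyond the testing curve]\label{thm:attack}
Let $g$ be a curve and let $d$ be a power of two with $(1-F)\log d>6$. There exist a unitary oracle, a channel with $d$ inputs and $O(\kappa^2)$ output qubits, states $\sigma$, and a constant $C$ such that the following hold for all sufficiently large $\kappa$.
\begin{enumerate}
\item[(i)] Every test $Q$ of size at most $2^{\kappa/3}$, with quantum advice and access to the oracle, satisfies
\begin{equation}\label{eq:single}
 \Tr[Q\rho^x]\le g(\Tr[Q\sigma])+2^{-\kappa/3}\qquad\text{for all }x\in\FF .
\end{equation}
\item[(ii)] Let $n\ge C\kappa$ and $\log K\le n[(1-F)\log d-6]$. A circuit of size $\operatorname{poly}(n)$, with one oracle gate and no advice, outputs the chosen position $u$ when given $\omega$ and outputs a symbol $\bot$ when given $\omega^0$. Each event has probability $1-2^{-\Omega(n)}$.
\end{enumerate}
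\end{theorem}

We choose the channel and the oracle at random, independently for each $\kappa$, and show that they have these properties with probability one. Part (ii) is proved in this section and part (i) in Section~\ref{sec:single}. Throughout, $\xi\coloneqq1/\log d$, so that $F+6\xi<1$.

\subsection{The channel}
\emph{Discretizing the curve.}
For an integer $L\ge2$, set $p_k\coloneqq g(k/L)-g((k-1)/L)$ for $1\le k\le L$. These probabilities are nonincreasing. For $q_1,\ldots,q_L\in[0,1]$,
\begin{equation}\label{eq:discrete}
 \sum_kp_kq_k\le g\Bigl(\frac1L\sum_kq_k\Bigr).
\end{equation}
Indeed, the maximum of the left side at fixed $\sum_kq_k$ is the piecewise linear interpolation of $g$, which lies below $g$.

Monotonicity of $g'$ gives $\sum_k\sqrt{p_k/L}\le\sqrt F+\sqrt\Lambda/L$. For $\theta>0$, put $a_k\coloneqq z/\sqrt{Lp_k+\theta}$ with $z\coloneqq L^{-1}\sum_k\sqrt{Lp_k+\theta}$. Then $\sum_kp_ka_k\le z\sum_k\sqrt{p_k/L}$ and $z\le\sum_k\sqrt{p_k/L}+\sqrt\theta$. We fix $L$ large and $\theta$ small so that
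\begin{equation}\label{eq:weights}
 \frac1L\sum_k\frac1{a_k}=1,\qquad \sum_kp_ka_k\le F+\frac\xi2 .
\end{equation}
Set $a\coloneqq\max_ka_k\ge1$ and $\beta\coloneqq\xi/(4a)$.

\emph{A random finite tree.}
Consider the free product of $d$ cyclic groups of order $L$, with generators $\gamma_x$ for $x\in\FF$. Call its elements \emph{vertices}, and call each coset $v\langle\gamma_x\rangle$ an \emph{edge of color $x$}. Each edge has $L$ vertices, and each vertex lies on one edge of each color. The \emph{root} is the identity $1$, and $e_x\coloneqq\langle\gamma_x\rangle$ is its edge of color $x$. By uniqueness of reduced words, every other vertex has one parent edge, leading toward the root, and $d-1$ child edges. Left multiplication by a group element preserves edges and colors.

Define
\begin{equation}\label{eq:params}
 w\coloneqq\beta/\kappa,\qquad r\coloneqq\lceil32/w\rceil,\qquad h_*\coloneqq\kappa r+1=O(\kappa^2).
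\end{equation}
Give every edge an independent \emph{mark}. It equals $\infty$ with probability $1-\beta$, and it equals each of $0,r,\ldots,(\kappa-1)r$ with probability $w$. The root receives the \emph{budget} $h_*$. A vertex with budget $h\ge1$ keeps all its child edges, and a child edge with mark $D$ passes the budget $\min\{h-1,D\}$ to its other $L-1$ vertices. A vertex with budget zero keeps no child edge. Let $\cT$ be the finite set of kept edges.

Without the marks, an observer could locate the root by walking to the leaves. The marks create dead ends at many depths, which will make such a search exponentially expensive.

\emph{The output states.}
An \emph{instance} consists of the marks and an independent uniformly random injection $\nu$, which names the vertices within distance $h_*+1$ of the root by bit strings of length $O(\kappa^2)$. Draw independent instances $I_j$ for $1\le j\le2^{5\kappa}$. The register $E$ holds an index $j$ and a name.

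Each kept edge $e$ of instance $j$ determines a \emph{block}, spanned by the $L$ basis vectors $\ket{j,\nu_j(v)}$ with $v\in e$. Blocks of the same color are orthogonal. If $e$ has color $x$, right multiplication by $\gamma_x$ permutes the basis of its block cyclically. Let $\chi_{j,e,k}$ be the rank-one eigenprojector of this shift with eigenvalue $\exp(2\pi ik/L)$. All its diagonal entries in the block equal $1/L$. Define
\begin{equation}\label{eq:channel}
 \sigma_j\coloneqq\proj{j,\nu_j(1)},\qquad
 \rho_j^x\coloneqq\begin{cases}\sum_kp_k\,\chi_{j,e_x,k}&\text{if $e_x$ has mark $\infty$ in $I_j$},\\ \sigma_j&\text{otherwise.}\end{cases}
\end{equation}
The states $\sigma$ and $\rho^x$ are the uniform averages of $\sigma_j$ and $\rho^x_j$ over $j$.

\subsection{A decoder that barely depends on its labels}
Let $A_x$ equal $\sum_ka_k\chi_{j,e,k}$ on each block of color $x$, and the identity on the orthogonal complement of these blocks. This observable uses the kept edges but not the location of any root. By Hoeffding's inequality and the Borel--Cantelli lemma, almost surely for all large $\kappa$ and all $x$, the edge $e_x$ has a finite mark in at most a fraction $2\beta$ of the instances. Then \eqref{eq:weights} gives
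\begin{equation}\label{eq:mean}
 \Tr[A_x\rho^x]\le F+\xi/2+2\beta a=F+\xi .
\end{equation}

A \emph{labeling} assigns a letter of $\FF$ to every basis vector of $E$. It is \emph{admissible} if each block of color $x$ contains at most one basis vector whose label differs from $x$. The \emph{standard labeling} gives each named vertex other than the root the color of its parent edge, and gives the label $0$ to all remaining basis vectors. It is admissible.

For an admissible labeling, let $B_x$ project onto the basis vectors whose label differs from $x$. Then
\begin{equation}\label{eq:BA}
 0\le B_x\le A_x\le aI .
\end{equation}
Outside the blocks of color $x$ this is immediate. Within such a block, $B_x$ is zero or $\proj z$ for one basis vector $z$, and $\bra zA_x^{-1}\ket z=1$ by \eqref{eq:weights}.

On $E^n$ we allow a different admissible labeling at each site. For $c\in\FF^n$, define
\begin{equation}\label{eq:projectors}
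 \Pi_c\coloneqq\Bigl\{\sum_iA_{c_i}\le(F+2\xi)n\Bigr\},\qquad
 P_c\coloneqq\Bigl\{\sum_iB_{c_i}\le(F+3\xi)n\Bigr\},\qquad
 N_c\coloneqq P_c\Pi_cP_c,
\end{equation}
where the $i$th summand acts on $E_i$. Thus $P_c$ checks that the word of labels is within Hamming distance $(F+3\xi)n$ of $c$. The projector $\Pi_c$ does not involve the labels.

Put $J\coloneqq2\log d$ and $M\coloneqq d^J$. Call a set $\cC\subseteq\FF^n$ \emph{sparse} if every Hamming ball of radius $(F+3\xi)n+1$ contains at most $M$ of its words. With an answer register whose basis includes $\FF^n$ and $\bot$, define
\begin{equation}\label{eq:gate}
 V\coloneqq\sum_{c\in\cC}\ket c\bra\bot\otimes N_c,\qquad
 U_\cC\coloneqq\exp\bigl(\tfrac{i\pi}2(V+V^\dag)\bigr).
\end{equation}
Let $\zeta\coloneqq\xi^2/(16a^2)$. Fix $C$ so that $n\ge C\kappa$ implies $\xi n\ge1$ and $13\sqrt Me^{-\zeta n}\le2^{-\kappa}$.

\emph{The oracle} has one gate for each $\kappa$ and each $n\ge C\kappa$. The gate is controlled by a table $(G,b)$, with $G$ padded by zero columns. It applies $U_\cC$, formed with the standard labeling, if the set $\cC$ of entries is sparse. Otherwise it applies the identity.

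\begin{lemma}[Changing the labels]\label{lem:labels}
For all admissible labelings and all $c$,
\begin{equation}\label{eq:close}
 \norm{N_c-\Pi_c}\le2e^{-\zeta n}.
\end{equation}
If $\cC$ is sparse and $n\ge C\kappa$, any two choices of admissible labelings give unitaries $U_\cC$ within distance $n2^{-\kappa}$ in operator norm.
\end{lemma}
\begin{proof}
\emph{One word.}
Let $\lambda\coloneqq\xi/(8a^2)$. By \eqref{eq:BA}, $\norm{I+\lambda(B_x-A_x)}\le1$. The remaining terms in the expansion of $e^{\lambda B_x}e^{-\lambda A_x}$ have total norm at most $e^{2\lambda a}-1-2\lambda a\le4\lambda^2a^2$. Write $A$ and $B$ for the two sums in \eqref{eq:projectors}. Then
\begin{align}
 \norm{(I-P_c)\Pi_c}
 &\le\norm{(I-P_c)e^{-\lambda B}}\,\norm{e^{\lambda B}e^{-\lambda A}}\,\norm{e^{\lambda A}\Pi_c}\\
 &\le e^{-\lambda(F+3\xi)n}\,(1+4\lambda^2a^2)^n\,e^{\lambda(F+2\xi)n}\le e^{-\zeta n}.
\end{align}
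This implies \eqref{eq:close}.

\emph{All words together.}
The code can have far more than $e^{\zeta n}$ words, so we cannot sum \eqref{eq:close} over $c$. Instead, change the labeling at just one site, and use primes for the new operators. Let $R_c$ project onto the basis vectors whose original word of labels is within distance $(F+3\xi)n+1$ of $c$. Only one label has changed, so both $P_c$ and $P'_c$ lie below $R_c$. Hence $N_c-N'_c$ is supported on the range of $R_c$, and its norm is at most $4e^{-\zeta n}$ by \eqref{eq:close}. Sparsity says that $\sum_{c\in\cC}R_c\le MI$. Consequently,
\begin{equation}
 \norm{V-V'}^2=\Bigl\|\sum_{c\in\cC}(N_c-N'_c)^2\Bigr\|\le16Me^{-2\zeta n}.
\end{equation}
The unitary changes by at most $\pi\norm{V-V'}\le13\sqrt Me^{-\zeta n}\le2^{-\kappa}$. Changing the $n$ sites in turn proves the claim.
\end{proof}

\subsection{Decoding a random table}
\begin{proof}[Proof of Theorem~\ref{thm:attack}(ii)]
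A Hamming ball of radius $(F+3\xi)n+1$ has at most $2^nd^{(F+4\xi)n}=d^{(F+5\xi)n}$ words. Since $K\le d^{(1-F-6\xi)n}$, any such ball $\mathcal B$ satisfies
\begin{equation}\label{eq:volume}
 K|\mathcal B|/d^n\le2^{-n}.
\end{equation}

\emph{The table is sparse.}
We follow Zyablov and Pinsker~\cite{ZP}. A ball containing more than $d^J$ entries contains the entries at $J$ affinely independent positions. For fixed positions of this kind, the entries are independent and uniform. By \eqref{eq:volume} and a union bound over centers and positions, the table fails to be sparse with probability at most $d^n2^{-nJ}=d^{-n}$. Also, $G$ fails to be injective with probability at most $Kd^{-n}\le2^{-n}$.

\emph{The hidden preparation.}
The circuit initializes the answer register to $\ket\bot$, applies the oracle gate, and measures the answer. If it sees a word $c$, it solves $Gu+b=c$.

Let $c=t(u)$ be the transmitted word and let $\ket\psi$ purify $\rho^c$. Measuring the observables $A_{c_i}$ gives independent outcomes in $[0,a]$ with means bounded by \eqref{eq:mean}. Hoeffding's inequality gives $\norm{(I-\Pi_c)\ket\psi}\le e^{-\xi^2n/a^2}\le e^{-\zeta n}$. With \eqref{eq:close}, this yields $\norm{(N_c-I)\ket\psi}\le3e^{-\zeta n}$. For the competing words, put
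\begin{equation}
 \Delta^2\coloneqq\sum_{c'\in\cC\setminus\{c\}}\norm{N_{c'}\ket\psi}^2\le\sum_{u'\ne u}\Tr[P_{t(u')}\rho^c].
\end{equation}
Each $t(u')$ is uniform and independent of $c$, so $\E\Delta^2\le2^{-n}$ by \eqref{eq:volume}.

The vectors $\ket{\psi_\pm}\coloneqq(\ket\bot\pm\ket c)\ket\psi/\sqrt2$ therefore satisfy
\begin{equation}
 \norm{(V+V^\dag\mp I)\ket{\psi_\pm}}\le6e^{-\zeta n}+\Delta .
\end{equation}
The function $y\mapsto e^{i\pi y/2}$ is Lipschitz, so $U_\cC\ket{\psi_\pm}$ is within $O(e^{-\zeta n}+\Delta)$ of $\pm i\ket{\psi_\pm}$. Adding the two relations shows that $U_\cC\ket\bot\ket\psi$ is within the same order of $i\ket c\ket\psi$. Averaging over the table gives the claimed success probability.

\emph{The independent preparation.}
Now the state is independent of every entry. For its purification $\ket\psi$, \eqref{eq:volume} gives $\E\norm{(V+V^\dag)\ket\bot\ket\psi}^2\le2^{-n}$. The gate leaves $\ket\bot\ket\psi$ almost unchanged, and the answer is $\bot$ with probability $1-O(2^{-n})$.
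\end{proof}

\section{Why tests on one output obey the curve}\label{sec:single}
Define $\widetilde\rho_j^x$ and $\widetilde\rho^x$ as in \eqref{eq:channel}, with $1/L$ in place of each $p_k$. When $e_x$ has mark $\infty$, the state $\widetilde\rho_j^x$ is simply the name of a uniformly random vertex of $e_x$. For every effect $Q$, \eqref{eq:discrete} and the inequality $\eta\le g(\eta)$ give $\Tr[Q\rho_j^x]\le g(\Tr[Q\widetilde\rho_j^x])$. By concavity,
\begin{equation}\label{eq:reduce}
 \Tr[Q\rho^x]\le g(\Tr[Q\widetilde\rho^x])\le g(\Tr[Q\sigma])+\Lambda\bigl(\Tr[Q(\widetilde\rho^x-\sigma)]\bigr)_+ .
\end{equation}
It thus suffices to show that a test cannot tell the root from its neighbors across an edge with mark $\infty$. Three things could give the root away: the labels inside the oracle, the depth of the tree, and the advice. Lemma~\ref{lem:labels} disposes of the first. We treat the other two in turn.

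\subsection{Hiding the depth of the tree}
We compare random trees by a distance derived from the quantum adversary method~\cite{Ambainis,HLS}. For a finitely supported distribution $\mu$ on sets of edges, let $\ket\mu\coloneqq\sum_\cT\sqrt{\mu(\cT)}\ket\cT$ in $\ell^2(\operatorname{supp}\mu)$. Let $Z_e$ project onto the sets containing the edge $e$. Define
\begin{equation}\label{eq:delta}
 \delta(\mu,\mu')\coloneqq\min_\Gamma\Bigl\{\max_e\norm{Z_e\Gamma-\Gamma Z_e}:\ \norm\Gamma\le1,\ \Gamma\ket\mu=\ket{\mu'}\Bigr\}.
\end{equation}

\begin{lemma}[Products and mixtures]\label{lem:calculus}
We have $\delta(\mu,\mu)=0$ and $\delta(\mu,\mu')\le1$. The distance between two products over disjoint collections of edges is at most the largest distance between corresponding factors. If $\mu=\sum_iq_i\mu_i$ and $\mu'=\sum_kq'_k\mu'_k$ have positive weights, and $\pi$ is a coupling of $q$ and $q'$, then
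\begin{equation}\label{eq:mixture}
 \delta(\mu,\mu')\le\norm{\Bigl(\frac{\pi_{ik}}{\sqrt{q_iq'_k}}\,\delta(\mu_i,\mu'_k)\Bigr)_{k,i}}\le\max_{i,k:\,\pi_{ik}>0}\delta(\mu_i,\mu'_k).
\end{equation}
\end{lemma}
\begin{proof}
For the first two claims, take $\Gamma=I$ and $\Gamma=\ket{\mu'}\bra\mu$, and note that $Z_e\Gamma-\Gamma Z_e=Z_e\Gamma(I-Z_e)-(I-Z_e)\Gamma Z_e$ has norm at most $\norm\Gamma$. For products, take the tensor product of optimal contractions. Each $Z_e$ acts on only one factor.

For mixtures, the nonnegative matrix $\Theta_{ki}\coloneqq\pi_{ik}/\sqrt{q_iq'_k}$ has norm at most one by Cauchy--Schwarz, and it maps $(\sqrt{q_i})_i$ to $(\sqrt{q'_k})_k$. Let $\Gamma_{ki}$ be optimal for $(\mu_i,\mu'_k)$. Define an isometry into $\bigoplus_i\ell^2(\operatorname{supp}\mu_i)$ by
\begin{equation}
 S\ket\cT\coloneqq\bigoplus_i\sqrt{q_i\mu_i(\cT)/\mu(\cT)}\,\ket\cT,
\end{equation}
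and define $S'$ likewise. These isometries commute with every $Z_e$, and $S\ket\mu=\bigoplus_i\sqrt{q_i}\ket{\mu_i}$. Hence $\Gamma\coloneqq S'^\dag(\Theta_{ki}\Gamma_{ki})_{k,i}S$ maps $\ket\mu$ to $\ket{\mu'}$. The norm of a block matrix is at most the norm of the matrix of its block norms. This shows that $\Gamma$ is a contraction and gives the first inequality in \eqref{eq:mixture}. The second follows from $\norm\Theta\le1$.
\end{proof}

Let $\mu_h$ be the distribution of the kept edges below a vertex that has $d-1$ child edges and budget $h$. Hastings used trees decorated with dead ends to defeat classical exploration~\cite{Hastings}. The next lemma shows that our random dead ends also defeat quantum queries.

\begin{lemma}[Large budgets look alike]\label{lem:depth}
If $h',h''\ge\kappa r$, then $\delta(\mu_{h'},\mu_{h''})\le2^{-\kappa}$.
\end{lemma}
\begin{proof}
Set $y_h\coloneqq\sup_{h',h''\ge h}\delta(\mu_{h'},\mu_{h''})$. This is nonincreasing in $h$, and $y_0\le1$. We prove that $y_{jr}\le2^{-j}$ for $0\le j\le\kappa$ by induction. Assume the claim for some $j<\kappa$, and write $b\coloneqq2^{-j}$. It suffices to show that
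\begin{equation}\label{eq:contract}
 jr\le h<(j+1)r\ \text{ and }\ y_h\ge b/2\quad\Longrightarrow\quad y_{h+1}\le(1-w/32)\,y_h,
\end{equation}
because $(1-w/32)^r\le1/e<1/2$ by \eqref{eq:params}.

Take $h',h''\ge h+1$. By the product rule, we need only compare the distributions below one child edge. Given its mark $D$, these are $\mu_{\min\{h'-1,D\}}^{\otimes(L-1)}$ and $\mu_{\min\{h''-1,D\}}^{\otimes(L-1)}$. They coincide when $D\le jr$.

Combine all marks $D>jr$ into one \emph{deep} component, of weight $q\ge1-\beta$. All its budgets are at least $h$. By Lemma~\ref{lem:calculus}, the two deep components are at distance at most $y_h$. Call the component $D=jr$, of weight $w$, the \emph{decoy}. By the induction hypothesis, the distance between the decoy and either deep component, in either order, is at most $b$.

Start with the diagonal coupling. Remove mass $w/16$ from each of the pairs (deep, deep) and (decoy, decoy), and place it on each of the two mixed pairs. With $\theta\coloneqq w/(16q)$, the nonzero part of the matrix in \eqref{eq:mixture} is bounded entrywise by
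\begin{equation}\label{eq:two-by-two}
 \begin{pmatrix}(1-\theta)y_h&b\sqrt\theta/4\\ b\sqrt\theta/4&0\end{pmatrix}.
\end{equation}
Its norm is the positive root of $z(z-(1-\theta)y_h)=b^2\theta/16$. At $z=(1-\theta/2)y_h$, the left side equals $y_h^2(1-\theta/2)\theta/2$, which is at least $b^2\theta/16$ because $y_h\ge b/2$ and $\theta\le1$. The norm is therefore at most $(1-\theta/2)y_h$. Since $\theta\ge w/16$, this proves \eqref{eq:contract}.
\end{proof}

\subsection{Moving the root}
\begin{lemma}[A test chosen independently of the instance]\label{lem:one}
Fix $x$, an index $j$, all instances other than $I_j$ (including those for other security parameters), and the circuit and advice of a test of size $s$. Its effect $Q$ depends on $I_j$ through the oracle, and
\begin{equation}
 \E_{I_j}\Tr[Q(\widetilde\rho_j^x-\sigma_j)]\le O(s2^{-\kappa}).
\end{equation}
\end{lemma}
\begin{proof}
The two states are equal unless $e_x$ has mark $\infty$, so condition on this event. For $v\in e_x$, let experiment $v$ run the test on $\ket{j,\nu(v)}$. It suffices to compare experiment $v$ with experiment $1$.

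\emph{Translating the tree.}
Let $\mathcal V$ be the set of vertices within distance $h_*$ of $e_x$. It contains all kept edges, lies in the domain of $\nu$, and is invariant under left multiplication by $v$. Put $\nu'(z)\coloneqq\nu(vz)$ for $z\in\mathcal V$, and $\cT'\coloneqq v^{-1}\cT$. Left and right multiplication commute, so $(\nu',\cT')$ gives the same blocks and the same observables $A_y$, $y\in\FF$, as $(\nu,\cT)$. The input is now $\ket{j,\nu'(1)}$. Moreover, $\nu'$ is a uniformly random injection on $\mathcal V$, independent of $\cT'$.

Relabel the basis vectors with index $j$ as follows. For $z\in\mathcal V\setminus\{1\}$, give the name $\nu'(z)$ the color of the parent edge of $z$. Give all other names the label $0$. This labeling is admissible and does not depend on $\cT'$. The blocklengths of the oracle gates in the test sum to at most $s$. By Lemma~\ref{lem:labels}, relabeling changes the acceptance probability by at most $2s2^{-\kappa}$.

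After this change, the acceptance probability is a function of $(\nu',\cT')$, and the function is the same for every $v$. Only the distribution of $\cT'$ depends on $v$. The set $\cT'$ consists of $e_x$ and independent branches at its $L$ vertices. The branch at $v^{-1}$ has distribution $\mu_{h_*}$, and the others have distribution $\mu_{h_*-1}$. Let $\mu$ and $\mu'$ be the distributions of $\cT'$ in experiments $1$ and $v$. Lemmas~\ref{lem:calculus} and~\ref{lem:depth} give $\delta(\mu,\mu')\le2^{-\kappa}$. Let $\Gamma$ attain this distance, and fix $\nu'$.

\emph{The effect of one oracle gate.}
For an operator $X$ depending on $\cT'$, put $\widehat X\coloneqq\sum_{\cT'}\proj{\cT'}\otimes X(\cT')$, and call $\|\widehat X\Gamma-\Gamma\widehat X\|$ its \emph{defect}. An operator independent of $\cT'$ has defect zero. Defects are subadditive under sums and under products of contractions. For Hermitian $X$, Duhamel's formula shows that the defect of $e^{iX}$ is at most that of $X$. A membership query, which adds the bit $[e\in\cT']$ to a qubit when given $\ket e$, has defect at most $2\cdot2^{-\kappa}$.

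The reflection about $\Pi\coloneqq\sum_{c\in\cC}\proj c\otimes\Pi_c$ can be implemented with $2n$ membership queries. Given $c$, at each site holding $\ket{j,\nu'(z)}$ ask whether the edge of color $c_i$ through $z$ is in $\cT'$. These edges are preserved by $\Pi_c$, and the answers determine how $\Pi_c$ acts on the corresponding subspace. Apply the reflection, and repeat the queries to erase the answers. Thus $\Pi$ has defect at most $2n2^{-\kappa}$. Now
\begin{equation}
 V=\Bigl(\sum_{c\in\cC}\proj c\otimes P_c\Bigr)\,\Pi\,\Bigl(\sum_{c\in\cC}\ket c\bra\bot\otimes P_c\Bigr).
\end{equation}
The outer factors are independent of $\cT'$. For sparse $\cC$, their norms are at most $1$ and $\sqrt M$. Hence $V$ and $V^\dag$ each have defect at most $2\sqrt Mn2^{-\kappa}$, and $U_\cC$ has defect at most $7\sqrt Mn2^{-\kappa}$. The same bound holds for the oracle gate, its inverse, and their controlled versions.

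\emph{The whole test.}
Let $X$ be the circuit followed by the projector onto the accepting outcome, and let $\ket\phi$ purify its input and advice. The defect of $X$ is at most $7\sqrt Ms2^{-\kappa}$, so
\begin{equation}
 \|\widehat X\ket{\mu'}\ket\phi\|=\|\widehat X\Gamma\ket\mu\ket\phi\|\le\|\widehat X\ket\mu\ket\phi\|+7\sqrt Ms2^{-\kappa}.
\end{equation}
The squares of the first and last norms are the acceptance probabilities in the two relabeled experiments. Averaging over $\nu'$ and $v$ proves the lemma.
\end{proof}

\subsection{Allowing the advice to depend on the oracle}
Advice can describe the roots of a few instances, but there are $2^{5\kappa}$ of them. This use of many independent instances is known as salting~\cite{CGLQ}. We give a direct proof with the random-subset argument of Nayebi, Aaronson, Belovs, and Trevisan~\cite{NABT}.

\begin{proof}[Proof of Theorem~\ref{thm:attack}(i)]
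Fix $x$ and $s\coloneqq\lfloor2^{\kappa/3}\rfloor$, and condition on the instances for all other security parameters. For each value of $I=(I_j)_j$, choose a test of size $s$ maximizing $\Tr[Q(\widetilde\rho^x-\sigma)]$, and call the maximum $\varepsilon_x(I)\ge0$. For large $\kappa$, the description of its circuit and its advice fit in a register $\mathsf A$ of $2^\kappa$ qubits. The expectation $\E\,\varepsilon_x(I)$ is the advantage in distinguishing $\widetilde\rho_j^x$ from $\sigma_j$ for a uniform index $j$. Generate $j$ by first choosing a uniformly random set $\mathcal J$ of $2^{3\kappa}$ indices and then a uniform element of $\mathcal J$.

\emph{Removing the other instances in the set.}
In the oracle, replace each instance indexed by $\mathcal J\setminus\{j\}$ by a fixed default instance, leaving $\mathsf A$ unchanged. The old and new gates both preserve the indices in their $n$ registers, and they agree unless one of these indices lies in $\mathcal J\setminus\{j\}$. Given $I$ and $j$, the original run is independent of $\mathcal J$, and every other index belongs to $\mathcal J$ with probability at most $2^{-2\kappa}$. Before a gate on $n$ registers, the component on which the gates differ thus has expected squared norm at most $n2^{-2\kappa}$.

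By the hybrid argument of~\cite{BBBV}, the purified final state moves by at most $\sum2\sqrt n\,2^{-\kappa}\le2s2^{-\kappa}$ in expectation, where the sum runs over oracle gates. The advantage changes by $O(s2^{-\kappa})$.

\emph{Removing the dependence of the advice.}
Condition on $\mathcal J$ and on the instances outside it. The modified experiment uses only $j$, $I_j$, and $\mathsf A$. Independence of the instances and the Holevo bound give
\begin{equation}
 \sum_{j\in\mathcal J}\mathrm I(I_j;\mathsf A)\le\mathrm I\bigl((I_j)_{j\in\mathcal J};\mathsf A\bigr)\le2^\kappa .
\end{equation}
By Pinsker's inequality, the joint state of $I_j$ and $\mathsf A$ is within trace distance $O(2^{-\kappa})$ of the product of its marginals, on average over $j$. For the product state, Lemma~\ref{lem:one} applies. Altogether,
\begin{equation}
 \E\,\varepsilon_x(I)=O(s2^{-\kappa})=O(2^{-2\kappa/3}).
\end{equation}

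\emph{Fixing the oracle.}
By Markov's inequality, $\Lambda\varepsilon_x(I)>2^{-\kappa/3}$ holds for some $x$ with probability $O(2^{-\kappa/3})$. These probabilities are summable. Thus, almost surely, \eqref{eq:reduce} gives \eqref{eq:single} for all large $\kappa$. Fix instances for which both this conclusion and \eqref{eq:mean} hold. They satisfy both parts of the theorem.
\end{proof}

\section{Private messages and secret keys}\label{sec:private}
We now apply the two theorems to the position-based protocols in~\cite[Sections~4 and~5]{Wilde}, with an affine table. To isolate secrecy, let Bob receive Alice's letters without noise.

Write a position as $u=(m,y)$, with a message $m\in\FF^{\ell_1}$ and a private uniform string $y\in\FF^{\ell_2}$. In private communication, Alice sends $t(m,y)$. In key distillation, she holds a uniform word $c$, while Eve holds $\rho^c$. Alice draws $G$ and $u$, announces $G$ and $b=c-Gu$, and keeps $m$ as her key. Given $m$, Eve's view is the same in both protocols, and Bob recovers $m$ whenever $G$ is injective. The \emph{secrecy error} against a class of tests is their largest advantage, over all $m$, in distinguishing Eve's view given $m$ from the state $\omega^0$, which does not depend on $m$.

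\begin{corollary}[Secrecy and the blocklength]\label{cor:private}
The following statements hold for both protocols.
\begin{enumerate}
\item[(a)] Under the hypotheses of Theorem~\ref{thm:direct} on the channel, $R$, and $n$, the condition $\ell_2\log d\ge nR$ gives negligible secrecy error against tests of polynomial size.
\item[(b)] Take the channel and oracle of Theorem~\ref{thm:attack}, with $\kappa$ large. If $n\le\kappa/(6\log(2\Lambda))$ and $\ell_2\log d\ge n\log(2\Lambda)$, the secrecy error against tests of size $2^{\kappa/4}$ is at most $2^{-n/2}$.
\item[(c)] For the same channel and oracle, if $n\ge C\kappa$ and $(\ell_1+\ell_2)\log d\le n[(1-F)\log d-6]$, a circuit of size $\operatorname{poly}(n)$ recovers a uniform message or key from Eve's view with probability $1-2^{-\Omega(n)}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Write $G=(G_1,G_2)$. For fixed $m$, the row $(G_2,G_1m+b)$ is a uniformly random table with $d^{\ell_2}$ positions, independent of $G_1$. A test can sample $G_1$ and rebuild the whole table from this row. The secrecy error is therefore bounded by the advantage in \eqref{eq:states} with $K=d^{\ell_2}$, at an additional size $\operatorname{poly}(n)$. Theorem~\ref{thm:direct} gives (a).

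For (b), the test in Lemma~\ref{lem:wilde} has size at most $2^{\kappa/3}$. Equations~\eqref{eq:short} and \eqref{eq:single} give
\begin{equation}
 \varepsilon^2\le2^{-n}\bigl(\tfrac14+n(2\Lambda)^n2^{-\kappa/3}\bigr)\le2^{-n}\bigl(\tfrac14+n2^{-\kappa/6}\bigr)\le2^{-n}.
\end{equation}
Part (c) is Theorem~\ref{thm:attack}(ii).
\end{proof}

When $(1-F)\log d>6+\log(2\Lambda)$, the rate conditions in (b) and (c) hold together with a positive message rate. The same code ensemble is then secure at one blocklength and completely broken at a constant multiple of it. Splitting a long transmission into polynomially many independently coded short blocks preserves secrecy, since the blocks can be replaced one at a time with the others held as advice. Here it is harmful to code over a longer block.

The same threshold governs privacy amplification.

\begin{corollary}[Random linear hashing]\label{cor:hash}
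Fix $0<R_0<\log d$, and let $n\ge\kappa$ be polynomially bounded. Alice applies a public uniformly random linear map with $\lfloor nR_0/\log d\rfloor$ output letters to a uniform word $c\in\FF^n$, while Eve holds $\rho^c$. If the channel obeys $g$ and $R_0<F\log d-1$, efficient tests distinguish the output from an independent uniform string with only negligible advantage. For the channel and oracle of Theorem~\ref{thm:attack}, if $n\ge C\kappa$ and $R_0>F\log d+6$, an efficient test has advantage $1-2^{-\Omega(n)}$.
\end{corollary}
\begin{proof}
Let $n-\ell$ be the number of output letters. Except with probability $2^{-\Omega(n)}$, the hash matrix and a random $G\in\FF^{n\times\ell}$ have full rank. On these events, the hash matrix with a hash value, and the table $(G,b)$, are two random descriptions of a uniform $\ell$-dimensional affine subspace. Either description can be sampled from the other by linear algebra. For the true hash value, $c$ is uniform in the subspace, as in $\omega$. For an independent value, $c$ is independent of the subspace, as in $\omega^0$. Apply Theorems~\ref{thm:direct} and~\ref{thm:attack} with $\frac1n\log K\to\log d-R_0$.
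\end{proof}

\section{Conclusion}
\subsection{Summary}
A measurement on a random table can be reduced efficiently to a test on one codeword. The further reduction to tests on one channel use is efficient for classical outputs, but can be exponentially expensive for quantum outputs. For random affine tables, a single-use testing curve always certifies hiding at rates above $(1-F)\log_2d+1$. Relative to a unitary oracle, it does not certify hiding at rate $(1-F)\log_2d-6$. The worst-case rate is thus governed by the fidelity of the curve, and it grows with the alphabet. A proof of computational secrecy for these long codes below this rate must use a stronger hypothesis or an argument that does not relativize.

\subsection{Future directions}
Our attack uses a unitary oracle, and we do not claim that it applies to a channel met in practice. Can it be realized without an oracle under a standard cryptographic assumption? The tree of Lemma~\ref{lem:depth} seems to be the harder component to replace. The bounds also leave a gap of seven bits per use, and say little about small alphabets. In particular, we do not know the worst-case rate for binary inputs. Finally, the decoder needs a list-decodable code, while products of short codes are secure for the same channel. It would be useful to identify the property of a code that allows its secrecy to be certified one use at a time.

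\end{document}
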